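\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\defword}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Rat}{\operatorname{Rat}}
\newcommand{\Pred}{\operatorname{Pred}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cheb}{\mathsf{T}}
\newcommand{\Tests}{\mathcal{T}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{How Long Must a Game Be Watched?\\
Minimax Rates for the Inverse Nash Equilibrium Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse equilibrium methods learn from play in games whose utilities are
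unknown. They seek a utility function that rationalizes the play, or behavior
that is in equilibrium in a new game. Their data often cover many games but
only a few plays of each, and every group of players may have settled on its
own mixed Nash equilibrium.

We determine the minimax error of both tasks up to constant factors. With $N$
players, $T$ observed games and $k$ plays of each, it is
\[
\min\left\{1,\ \frac{\log^2 N}{\sqrt{k}\,\min\{k,\log(NT)\}^{3/2}}\right\},
\]
provided $T$ exceeds a polynomial threshold and $k$ and $\log T$ are at most a
small power of $N$. Additional games thus lower the error from
$\sqrt{\log N/k}$ to $(\log N/k)^2$ and then stop helping. With two players
and $A$ actions, $o(\log A)$ plays per game leave a constant error for every
$T$, although one play per game suffices to predict a correlated equilibrium.
\end{abstract}

\section{Introduction}

Strategic behavior is usually recorded in short stretches. An analyst may have
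entry decisions from thousands of towns, but only a few periods from each. The
towns differ in their features, and even similar towns may follow different
conventions. The analyst would like to pool these records, recover preferences
that explain them, and say how rational firms could act in a town not yet seen.

Waugh, Ziebart and Bagnell~\cite{wzb} posed this as a learning problem.
Utilities are linear in known features, and a prediction should have no more
regret than the observed behavior. Their method predicts correlated play and
comes with sample complexity bounds. They noted that the econometric approach,
which typically assumes Nash equilibrium, generally lacks such bounds.

The difficulty is that a mixed strategy is never observed. One can estimate the
average gain of a fixed deviation across games from one play of each. An
equilibrium, though, must resist the best deviation in each game separately. If
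the choice of equilibrium is unrestricted, then the plays of one game need not
reveal the strategies used in another. It is therefore unclear how far more
games can substitute for more plays.

We answer this question with matching upper and lower bounds. With polynomially
many games, accuracy $\varepsilon$ takes $\Theta(\log N/\varepsilon^2)$ plays
of each. With exponentially many games it takes
$\Theta(\log N/\sqrt{\varepsilon})$ plays, far fewer than are needed to check
any single game for equilibrium. The formula in the abstract gives the entire
trade-off between these cases. The lower bounds need only one fixed game, two
actions per player and a constant number of candidate utility functions.

The lower bound for prediction is the hardest part. A predictor need not
identify the utilities, since it can look for behavior that is stable under all
the candidates at once. For correlated equilibria such hedging succeeds with one
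play per game. To defeat it for Nash equilibria, we build games in which the
candidates generate indistinguishable data and yet share no approximate
equilibrium. The choice of solution concept thus decides whether learning from
short records is possible at all.

We first discuss earlier work, and then present the model, the estimators and
the hard games.

\section{Related Work}

Three communities have studied versions of this problem. We describe what each
observes and what it guarantees, and then credit the tools that we borrow.

Econometricians have long allowed the selection of equilibria to be
unrestricted. Beresteanu, Molchanov and Molinari characterize the parameters
consistent with one outcome per market~\cite{bmm}. Aguirregabiria and Mira give
identification conditions when selection is a finite mixture~\cite{am}. Otsu,
Pesendorfer, Sasaki and Takahashi treat each market's behavior as a latent
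variable~\cite{opst}, which is close to our model. These works describe what is
identified in a given model. We ask how the worst-case error depends on the
size of the game and on both dimensions of the data.

Algorithmic game theorists have mostly assumed that strategies are observed, or
that one equilibrium is sampled many times. Kuleshov and Schrijvers~\cite{ks}
and Feik, Pinson and Paccagnan~\cite{fpp} fit utilities to observed strategies.
Barbara et al.\ give minimax rates for the set of payoffs consistent with one
sampled equilibrium of a bimatrix game~\cite{bpbc}. The closest result is that
of Babichenko, Barman and Peretz~\cite{bbp}: about $\log(NA)/\varepsilon^2$
plays suffice to test for approximate equilibrium. Applied game by game, it
leads to the rate $\sqrt{\log(NA)/k}$, the best earlier rate that we know for
our setting.

Machine learning researchers aim to match a demonstrator under every reward in
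a class. Syed and Schapire~\cite{ss} and Joshi et al.~\cite{joshi} do so for
one agent with multiplicative weights, and our Lemma~\ref{lem:score} adapts
their method. Lower bounds for multi-agent imitation typically exploit states
that the demonstrators never visit~\cite{tang,bcm}, whereas our games have no
states. Appel and Kosoy show how to forecast within a small Hellinger distance
of an unknown convex set of distributions from a finite
class~\cite[Theorem~2]{ak}. Correlated equilibria form convex sets. With $M$
candidate utilities, their theorem therefore predicts a correlated equilibrium
to error $O(\sqrt{\log(MT)/T})$ from one play per game.

Several of our tools are known. Sums of Chebyshev polynomials were used to
represent intersections of halfspaces by Klivans and Servedio~\cite{kls}.
Moment matching is a standard source of lower bounds~\cite{wy}, including for
populations of coins~\cite{vkvk}. We hide information in cosets of codes, as
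Ozarow and Wyner do~\cite{ow}, and we use the locally consistent linear systems
of Grigoriev~\cite{grig} and Schoenebeck~\cite{scho}. Our two-player game draws
on gadgets of Alth\"ofer~\cite{alt} and of Babichenko, Papadimitriou and
Rubinstein~\cite{bpr}. Our contributions are the minimax rate and the games
that establish it.

\section{Preliminaries}

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$, and $\theta^+,\theta^-\ge0$ for the positive and
negative parts of a vector. Logarithms are natural unless a base is shown.
Distance between distributions means total variation, and $\dist$ is Hamming
distance. The Chebyshev polynomial of degree $n$ is $\Cheb_n$. For $y\ge1$,
\begin{equation}\label{eq:cheb}
\tfrac12\big(y+\sqrt{y^2-1}\big)^n\le\Cheb_n(y)\le\big(y+\sqrt{y^2-1}\big)^n .
\end{equation}
All implied constants are universal, and ``large'' means larger than a
universal constant. We have not tried to optimize these constants.

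\subsection*{Game Theory}

We use the vector-valued games of~\cite{wzb}. A \defword{game} $\Gamma$ has at
most $N$ players with at most $A$ actions each. At outcome $a$, player $i$ has
known features $u_i(a)\in\mathbb{R}^d$ and utility $\inner{u_i(a)}{w}$. A
\defword{deviation} $f=(i,y)$ makes player $i$ take action $y$, and its gain is
\[
r_f(a|w)=\inner{u_i(y,a_{-i})-u_i(a)}{w}.
\]
We assume $\norm{u_i(y,a_{-i})-u_i(a)}_\infty\le1$ and $\norm{w}_1\le1$. Gains
then lie in $[-1,1]$ and are $1$-Lipschitz in $w$ for the $\ell_1$ norm.

A \defword{profile} $\sigma$ is a product distribution over outcomes. We write
$r_f(\sigma|w)=\E_{a\sim\sigma}\,r_f(a|w)$ and define the \defword{regret}
\[
\Reg^\Gamma(\sigma|w)=\max_f r_f(\sigma|w)\in[0,1].
\]
A profile is a \defword{Nash equilibrium} under $w$ if its regret is zero.

\section{Behavior Estimation from Short Sessions}

\subsection{Rationalization and Prediction}

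\begin{definition}
An \defword{instance} consists of a known set $W$ of utility vectors and an
unknown distribution over pairs $(\Gamma,\sigma)$ of a game and a profile. It
is \defword{exact} if, for some $w^*\in W$, the profile $\sigma$ is almost
surely a Nash equilibrium of $\Gamma$ under $w^*$. In a \defword{session}, a
pair $(\Gamma,\sigma)$ is drawn, and the learner sees $\Gamma$ and $k$
independent outcomes from $\sigma$.
\end{definition}

The set $W$ carries any normalization, such as $\norm{w}_1=1$, that excludes
the zero utility. After $T$ independent sessions, the learner is evaluated on a
fresh pair $(\Gamma,\sigma)$.

\begin{definition}
A learner that outputs $\hat w\in W$ has \defword{rationalization error}
$\E\,\Reg^\Gamma(\sigma|\hat w)$. A learner that is shown $\Gamma$ and outputs
a profile $\hat\sigma$ has \defword{prediction error}
$\E\,\Reg^\Gamma(\hat\sigma|w^*)$. Learners may be randomized. We write $\Rat$
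and $\Pred$ for the minimax values of these errors over exact instances with
given $N,A,d,k,T$.
\end{definition}

A prediction is judged by its stability under the true utilities. It need not
be the particular equilibrium that the next group of players selects. The
selection in our model may be random, while in~\cite{wzb} behavior is a function
of the game. Our lower bounds cover that case too: attach a payoff-irrelevant
label from a huge set to each game, and fix one random equilibrium per label.
The probability of seeing a label twice can be made arbitrarily small.

\subsection{Learning from Scores}

Both tasks reduce to estimating regret from above. Let $W_0$ be a maximal
$k^{-2}$-separated subset of $W$ in $\ell_1$. Every $w\in W$ is within $k^{-2}$
of $W_0$, and $|W_0|\le(3k^2)^d$ by volume. A \defword{score} assigns to each
$w\in W_0$ a statistic $G_w$ of one session such that
\[
\E[G_w\mid\Gamma,\sigma]\ge\Reg^\Gamma(\sigma|w)
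\quad\text{for all }(\Gamma,\sigma).
\]

\begin{lemma}\label{lem:score}
Given a score with $|G_w|\le B$, there are learners such that, on every
instance and for every $w\in W_0$, both $\E\,\Reg^\Gamma(\sigma|\hat w)$ and
$\E\,\Reg^\Gamma(\hat\sigma|w)$ are at most
\[
\E\,G_w+(B+1)\sqrt{2\log|W_0|/T}.
\]
\end{lemma}
Proofs that do not follow their statements appear in the Appendix.

The simplest score gives an approximate form of the strong rationality
of~\cite{wzb}, with regret measured in each game separately. It allows
imperfect players. Put $\lambda=\log(8NAdk)$.

\begin{corollary}\label{cor:plugin}
If $T\ge dk^2$, there are learners such that, on every instance and for every
$w\in W$, both $\E\,\Reg^\Gamma(\sigma|\hat w)$ and
$\E\,\Reg^\Gamma(\hat\sigma|w)$ are at most
$\E\,\Reg^\Gamma(\sigma|w)+O(\sqrt{\lambda/k})$.
\end{corollary}
\begin{proof}
Let $G_w$ be the largest average gain of a deviation over the $k$ outcomes. It
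is a score by Jensen's inequality. By Hoeffding's maximal inequality, its bias
is at most $\sqrt{2\log(NA)/k}$. Apply Lemma~\ref{lem:score} with $B=1$ at the
point of $W_0$ nearest to $w$.
\end{proof}

\subsection{Trading Variance for Bias}

Averaging over sessions removes variance, so with many sessions we can afford a
score with a large range. We split a session into $n$ blocks and take a
randomized majority vote in each block on whether a deviation gains. This
magnifies a small gain by about $\sqrt{k/n}$. We then estimate a Chebyshev
polynomial of degree $n$ in the bias of the vote. The polynomial is bounded for
unprofitable deviations, and it outweighs all of them together once the bias
reaches order $(\lambda/n)^2$. The score has range $e^{O(n)}$, so $n$ can be of
order $\log T$.

\begin{theorem}\label{thm:upper}
If $T\ge dk^2$, then $\Rat$ and $\Pred$ are both
\[
O\left(\frac{\lambda^2}{\sqrt k\,\min\{k,\lambda+\log T\}^{3/2}}\right).
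\]
\end{theorem}

\section{Sample Complexity}

Our main result is that these learners are optimal. Define
\[
\varepsilon^*(N,k,T)=
\min\left\{1,\ \frac{\log^2N}{\sqrt k\,\min\{k,\log(NT)\}^{3/2}}\right\}.
\]

\begin{theorem}\label{thm:main}
Let $N$ be large, $2\le A\le N$, $3\le d\le N$, $k\le N^{1/40}$ and
$dk^2\le T\le\exp(N^{1/40})$. Then
\[
\Rat=\Theta\big(\varepsilon^*(N,k,T)\big)
\qquad\text{and}\qquad
\Pred=\Theta\big(\varepsilon^*(N,k,T)\big).
\]
The lower bounds hold for one fixed game with two actions per player and a set
$W$ of constant size.
\end{theorem}
\begin{proof}
Here $\lambda=\Theta(\log N)$, so Theorem~\ref{thm:upper} gives the upper
bounds. Theorem~\ref{thm:coin} below gives the lower bound on $\Rat$. The lower
bound on $\Pred$ is Theorem~\ref{thm:entry} when $\log(NT)\ge k$, and
Theorem~\ref{thm:equation} otherwise.
\end{proof}

Within its range, the theorem has three consequences. If $k=O(\log N)$, the
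error is constant. If $T$ is polynomial in $N$ and $k\ge\log N$, the error is
$\Theta(\sqrt{\log N/k})$, so Corollary~\ref{cor:plugin} is optimal even for
perfect players. If $\log T\ge k\ge\log N$, the error is
$\Theta((\log N/k)^2)$, and further sessions do not improve its order. In
particular, the total number of observations $kT$ says little about what can be
learned.

Logarithmically long sessions are necessary even with two players, and then no
limit on $T$ is needed.

\begin{theorem}\label{thm:two}
There is a constant $c>0$ such that, if $N=d=2$, $A$ is large and
$k\le c\log A$, then $\Rat\ge c$ and $\Pred\ge c$ for every $T$.
\end{theorem}
By Corollary~\ref{cor:plugin}, $O(\log A)$ plays suffice for any fixed
accuracy, so this threshold is tight.

\section{Hard Games}

Our many-player games share one design. Some players, called \defword{coins},
have two actions and zero utility. A \defword{test} is a function $\tau$ from
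the coins' outcomes to $[-1,1]$. A product distribution $p$ of the coins
\defword{passes} the test if $\E_p\tau\le0$, and \defword{fails it by
$\varepsilon$} if $\E_p\tau\ge\varepsilon$. Each test is enforced by a further
player, who profits from objecting when it is failed. The utility vector
determines which tests are enforced.

\begin{lemma}\label{lem:audit}
Let $\Tests_1,\dots,\Tests_q$ be families of tests, where $q\ge2$, and suppose
the number of coins plus $\sum_b|\Tests_b|$ is at most $N$. For each $b$, let
$\pi_b$ be a distribution over product distributions that pass all of
$\Tests_b$. Suppose the laws of $k$ draws from one $p\sim\pi_b$, for $b\in[q]$,
are within distance $1/(2qT)$ of each other. Then, for $A=2$ and $d=3$:
\begin{enumerate}
\item[(a)] If every product distribution fails some test by $\varepsilon$, then
$\Pred\ge\varepsilon/(24q^5)$.
\item[(b)] If $q=2$ and, for each $b$, a draw $p\sim\pi_b$ fails some test by
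$\varepsilon$ with probability at least $1/2$, then $\Rat\ge\varepsilon/1536$.
\end{enumerate}
\end{lemma}

The next lemma hides the difference between a bias of zero and a bias of at
least $\alpha$.

\begin{lemma}\label{lem:moments}
For every integer $\ell\ge1$ and $\alpha\in(0,1/4]$, there are distributions
$\nu_1$ on $[\alpha,1]$ and $\nu_0$ on $\{0\}\cup[\alpha,1]$ such that:
\begin{enumerate}
\item[(a)] Their first $\ell$ moments agree, and
$\nu_0(\{0\})\ge e^{-9\ell\sqrt\alpha}$.
\item[(b)] Both have second moment at most $e^{9\ell\sqrt\alpha}\,\ell^{-4}$.
\item[(c)] Let $0<\rho\le\min\{1,\sqrt{\ell/(12n)}\}$. Draw $x\sim\nu_z$ and
then $n$ independent signs of mean $\rho x$. The laws of the signs for $z=0$
and $z=1$ are within distance $2^{-\ell}$, and are equal if $n\le\ell$.
\end{enumerate}
\end{lemma}

\subsection{A Coin Game}

\begin{theorem}\label{thm:coin}
For large $N$, $A\ge2$, $d\ge3$ and all $k$ and $T$, we have
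$\Rat=\Omega(\varepsilon^*(N,k,T))$.
\end{theorem}
\begin{proof}
Put $R=\lfloor N/4\rfloor$, $\ell=\min\{k,\lceil\log_2(8RT)\rceil\}$,
$\rho=\sqrt{\ell/(12k)}$ and $\alpha=\min\{1/4,(\log R/(9\ell))^2\}$. Take two
sets $J_1,J_2$ of $R$ coins with actions $\pm1$. Let $\Tests_b$ contain the
test $(\rho\alpha-a_j)/2$ for each $j\in J_b$. Under $\pi_b$, coin $j$ has mean
$\rho x_j$, where the $x_j$ are independent, with law $\nu_1$ on $J_b$ and
$\nu_0$ elsewhere. All of $\Tests_b$ is passed. Since $\nu_0(\{0\})\ge1/R$,
some $x_j$ is zero with probability at least $1/2$, and its test is failed by
$\rho\alpha/2$. The two laws of a session are equal if $\ell=k$, and otherwise
are within $2R\,2^{-\ell}\le1/(4T)$. Apply Lemma~\ref{lem:audit}(b), noting
that $\rho\alpha=\Theta(\varepsilon^*)$.
\end{proof}

Prediction is easy in this game, because giving every coin mean $\rho\alpha$
passes all the tests. The remaining games remove this escape.

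\subsection{A Market Entry Game}

Suppose $2R$ firms compete for $2R-1$ sites. Each candidate utility requires
its own half of the firms to enter with probability at least $\alpha$, and both
forbid two firms to enter the same site. Independent firms cannot meet all of
these demands. Yet the firms seen in a short session always fit into the sites,
and a firm that stays out looks like one that enters rarely.

\begin{theorem}\label{thm:entry}
For large $N$, $A\ge2$, $d\ge3$, $k\le N^{1/40}$ and $T\le\exp(N^{1/40})$, we
have $\Pred=\Omega(\min\{1,(\log N/k)^2\})$.
\end{theorem}

\subsection{An Equation Game}

With fewer sessions we need a larger error, and so we hide the signal in nearly
fair coins. A predictor can then give many coins a slightly negative bias and
use these to cancel its conflicts. The pigeonhole principle is too fragile to
prevent this.

We replace it by a sparse linear system that is locally consistent but far from
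satisfiable. Each equation plays the role of a firm, and a local solution plays
the role of a site. Activating almost all the equations now forces a linear
number of conflicts. The second moment bound in Lemma~\ref{lem:moments} lets us
penalize the large biases that would be needed to cancel them. Finally, a code
spreads the identity of the utility over groups of $\Theta(\log N)$ equations,
which yields the factor $\log^2N$.

\begin{theorem}\label{thm:equation}
For large $N$, $A\ge2$, $d\ge3$ and $\log(NT)\le k\le N^{1/40}$,
\[
\Pred=\Omega\left(\frac{\log^2N}{\sqrt k\,\log^{3/2}(NT)}\right).
\]
\end{theorem}

\section{Conclusion}

We have determined how the number of observed games and the number of plays of
each limit the rationalization and prediction of Nash behavior. The two tasks
have the same minimax rate. Thus the freedom to predict without identifying
utilities, which makes one play enough for correlated equilibria, brings no
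worst-case gain for Nash equilibria.

Three questions remain. First, our learners search a net of utilities and
optimize over profiles, and we make no claim about their running time. Second,
our hard games are engineered and have many equilibria, so natural classes of
games may allow shorter sessions. Third, for two players we have found the
threshold at constant accuracy, but not the sharp dependence on the accuracy.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:score}}
\begin{proof}
For rationalization, let $\hat w\in W_0$ minimize the average score $\bar G_w$
over the sessions, and put $g(w)=\E\,G_w$. For any $w\in W_0$,
\[
\E\,\Reg^\Gamma(\sigma|\hat w)\le\E\,g(\hat w)
\le\E\,\bar G_w+\E\max_{w'\in W_0}\big(g(w')-\bar G_{w'}\big)
\le g(w)+B\sqrt{2\log|W_0|/T},
\]
by Hoeffding's maximal inequality.

For prediction, keep a distribution $\mu_t$ on $W_0$ that depends on the first
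$t-1$ sessions. Let $\hat\sigma_t(\Gamma)$ be a profile minimizing
$\sum_w\mu_t(w)\Reg^\Gamma(\cdot|w)$. Update $\mu_t$ by exponential weights
with gains
\[
g_t(w)=\Reg^{\Gamma^t}(\hat\sigma_t(\Gamma^t)|w)-G^t_w\in[-B,B+1].
\]
The usual guarantee~\cite[Theorem~2.2]{cbl} is that, for every $w\in W_0$,
\[
\sum_tg_t(w)\le\sum_t\inner{\mu_t}{g_t}+(B+1)\sqrt{2T\log|W_0|}.
\]
Condition on the past and on $(\Gamma^t,\sigma^t)$. The profile $\sigma^t$ is a
candidate in the minimization, and $G$ is a score, so the conditional mean of
$\inner{\mu_t}{g_t}$ is at most zero. Take expectations and divide by $T$. The
learner that outputs $\hat\sigma_t(\Gamma)$ for a uniform $t\in[T]$ has the
claimed error.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $L=\min\{k,\lambda+\log T\}$. If $L\le100\lambda$, the claim follows from
Corollary~\ref{cor:plugin}. Otherwise $L>200$, and we choose an even
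$n\in[L/12,L/10]$. Let $s$ be the largest odd integer at most $k/n$, and put
\[
\gamma=\frac{16\lambda^2}{n^2\sqrt s}.
\]
Then $k^{-2}\le\gamma\le s^{-1/2}$ and
$\gamma=O(\lambda^2/(\sqrt k\,L^{3/2}))$.

Let $\varphi(\theta)$ be the expected majority of $s$ independent signs of mean
$\theta$. This function is odd and increasing. Writing $s=2j+1$, we have
$\varphi'(\theta)=s\binom{2j}{j}4^{-j}(1-\theta^2)^j$, which is at least
$\sqrt s/4$ on $[0,s^{-1/2}]$. Hence $\varphi(\gamma)\ge(2\lambda/n)^2$.

Let $P(\beta)=\Cheb_{n/2}(1+2\beta)^2=\sum_{j=0}^np_j\beta^j$. Then $P\ge0$,
and $P\le1$ on $[-1,0]$. By~\eqref{eq:cheb} and the inequality $1+2x\ge e^x$ on
$[0,1]$, we have $P(\beta)\ge\frac14e^{n\sqrt\beta}$ on $[0,1]$. The Chebyshev
recurrence gives $\sum_j|p_j|\le7^n$.

Take $n$ disjoint blocks of $s$ outcomes from a session. For a deviation $f$
and $w\in W_0$, let $Z_i$ be the expected majority of independent signs whose
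means are $(r_f(a|w)-\gamma)/2$, as $a$ ranges over block $i$. Given
$(\Gamma,\sigma)$, the $Z_i\in[-1,1]$ are independent with mean
$\beta_f=\varphi((r_f(\sigma|w)-\gamma)/2)$. So
$\hat P_f=\sum_jp_jZ_1\cdots Z_j$ has mean $P(\beta_f)$. Define
\[
G_w=3\gamma+4e^{-2\lambda}\sum_f\hat P_f .
\]
Its conditional mean is at least $3\gamma$. If
$\Reg^\Gamma(\sigma|w)>3\gamma$, then some $\beta_f\ge\varphi(\gamma)$, so
$P(\beta_f)\ge e^{2\lambda}/4$ and the conditional mean is at least $1$. Thus
$G$ is a score, with $B\le3+4\cdot7^n$.

Let $w\in W_0$ be within $k^{-2}\le\gamma$ of $w^*$. For this $w$, every
$\beta_f\le0$, so $\E\,G_w\le3\gamma+4NAe^{-2\lambda}\le7\gamma$. Moreover,
$7^n\le e^{L/5}$, $T\ge e^{0.99L}$ and $\log|W_0|\le e^\lambda$. The sampling
term in Lemma~\ref{lem:score} is therefore $O(e^{-2\lambda})=O(\gamma)$.
Passing from $w$ to $w^*$ costs at most another $\gamma$.
\end{proof}

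\subsection*{Proof of Lemma~\ref{lem:audit}}
\begin{proof}
Let $W=\{w_1,\dots,w_q\}$, where $w_b=(1,b,b^2)/(3q^2)$. For each $b'$ and
$\tau\in\Tests_{b'}$, add an auditor who may accept or object. Accepting has
features $0$. Objecting has features $(\tau(a)-2b'^2,\,4b',\,-2)/(4q^2)$, so
its utility under $w_b$ is
\[
\frac{\tau(a)-2(b-b')^2}{12q^4}.
\]
In instance $b$, the coins play $p\sim\pi_b$ and all auditors accept. This is a
Nash equilibrium under $w_b$. The laws of the $T$ sessions in the $q$ instances
are within $1/(2q)$ of each other, so their pointwise minimum has mass at least
$1/2$.

For (a), take any profile. Its coins fail some $\tau\in\Tests_{b'}$ by
$\varepsilon$. Suppose that test's auditor objects with probability $x$. Its
regret is at least $(1-x)\varepsilon/(12q^4)$ under $w_{b'}$, and at least
$x/(12q^4)$ under any other $w_b$. So the profile's regrets under
$w_1,\dots,w_q$ sum to at least $\varepsilon/(12q^4)$. Integrating against the
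minimum of the laws, the $q$ prediction errors sum to at least
$\varepsilon/(24q^4)$.

For (b), in one of the two instances the learner picks the wrong vector with
probability at least $1/4$. With probability at least $1/2$, the fresh profile
has regret at least $\varepsilon/192$ under that vector.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
Let $x_0<\dots<x_{3\ell}$ be the extremal points of $\Cheb_{3\ell}$ rescaled to
$[\alpha,1]$. Lagrange interpolation gives $Q(0)=\sum_ic_iQ(x_i)$ for every
polynomial $Q$ of degree at most $3\ell$. The weights
$c_i=\prod_{j\ne i}x_j/(x_j-x_i)$ alternate in sign. Taking $Q$ to be the
rescaled Chebyshev polynomial and using~\eqref{eq:cheb},
\[
\sum_i|c_i|=\Cheb_{3\ell}\Big(\frac{1+\alpha}{1-\alpha}\Big)
\le\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^{3\ell}
\le e^{9\ell\sqrt\alpha}.
\]
The polynomial $F(x)=(1-\Cheb_\ell(1-2x))/(2\ell^2x)$ has degree $\ell-1$ and
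satisfies $F(\sin^2t)=\sin^2(\ell t)/(\ell^2\sin^2t)$. Hence $F(0)=1$, and on
$[0,1]$ we have $0\le F\le1$ and $xF(x)\le\ell^{-2}$. Put $e_i=c_iF(x_i)^2$.
Interpolating $QF^2$ shows that $Q(0)=\sum_ie_iQ(x_i)$ whenever
$\deg Q\le\ell$. In particular, $Z=\sum_ie_i^+=1+\sum_ie_i^-$ lies in
$[1,e^{9\ell\sqrt\alpha}]$. Define
\[
\nu_1=\frac1Z\sum_ie_i^+\delta_{x_i},\qquad
\nu_0=\frac1Z\Big(\delta_0+\sum_ie_i^-\delta_{x_i}\Big).
\]
This gives (a). Part (b) follows from $|e_i|x_i^2\le|c_i|\ell^{-4}$.

For (c), the density of the signs relative to the uniform distribution is
$\sum_{S\subseteq[n]}\rho^{|S|}\,\E[x^{|S|}]\prod_{i\in S}a_i$. The terms with
$|S|\le\ell$ do not depend on $z$. By Cauchy--Schwarz and Parseval's identity,
the squared distance is at most
\[
\sum_{i>\ell}\binom ni\rho^{2i}\le\sum_{i>\ell}(en\rho^2/i)^i
\le\sum_{i>\ell}4^{-i}\le4^{-\ell}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:entry}}
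\begin{proof}
Put $R=\lfloor N^{1/10}\rfloor$ and $\alpha=\min\{1/4,(\log R/(18k))^2\}$.
Apply Lemma~\ref{lem:moments} with $\ell=k$, so that
$\nu_0(\{0\})\ge R^{-1/2}$. There are $K=\lceil(4R/\alpha)^2\rceil$ regions.
Each region has $2R-1$ sites and $2R$ firms, split into halves $J_1$ and $J_2$.
For each firm and each site of its region, one coin decides whether the firm
enters that site.

For each region and each of its firms in $J_b$, the family $\Tests_b$ contains
the test $\alpha-\ind[\text{the firm enters some site}]$. Both families also
contain the indicator that two firms enter the same site in some region. The
number of coins and tests is $O(KR^2)=O(R^4k^4)$, which is at most $N$.

Under $\pi_b$ the regions are independent. In each, draw independent
$x_j\sim\nu_1$ for $j\in J_b$ and $x_j\sim\nu_0$ for the other firms,
conditioned on some $x_j$ being zero. Assign distinct sites to the firms with
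$x_j>0$ uniformly at random. Firm $j$ enters its own site with probability
$x_j$ and enters no other. This passes $\Tests_b$.

Consider which firms of a region enter in which of the $k$ plays. The
probability of each such pattern has degree at most $k$ in each $x_j$. Without
the conditioning, the law of the pattern is therefore the same for both $b$.
The conditioning moves it by at most $(1-R^{-1/2})^R\le e^{-\sqrt R}$. Given
the pattern, the sites of the firms that entered form a uniform injection, for
either $b$. Hence the laws of a session are within
$2Ke^{-\sqrt R}\le1/(4T)$.

Finally, suppose a product distribution fails no entry test by $\alpha/2$. Then
each firm enters some particular site with probability at least $\alpha/(4R)$.
In every region two firms have the same such site, and they collide with
probability at least $(\alpha/(4R))^2$. The regions are independent, so the
collision test is failed by $1-1/e>\alpha/2$. Apply Lemma~\ref{lem:audit}(a)
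with $\varepsilon=\alpha/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:equation}}

We use two standard facts. The first is the Gilbert--Varshamov bound applied to
the dual code~\cite{ms}. The second holds for random regular bipartite
graphs~\cite{sipser}.
\begin{enumerate}
\item[(F1)] For every prime $Q$ and $r>0$, there is $\delta>0$ such that, for
all sufficiently large $m$, some linear code $\Code\subseteq\F_Q^m$ has
$|\Code|\le2^{rm}$ and a uniform codeword is uniform on every set of at most
$\delta m$ coordinates.
\item[(F2)] There is $c_0\in(0,1)$ such that, for all large even $R$, some
bipartite graph has $R$ left vertices of degree $8$ and $R/2$ right vertices of
degree $16$, and every set $S$ of at most $16c_0R$ left vertices has at least
$5|S|$ neighbors.
\end{enumerate}
We also need three lemmas. The first is the construction
of~\cite{grig,scho}, which we reprove in the form required. A \emph{label} of
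an equation is a satisfying assignment to its variables.

\begin{lemma}\label{lem:xor}
For large even $R$ there are $R$ linear equations over $\F_2$, with $8$
variables per equation and $16$ equations per variable, such that no assignment
satisfies more than $0.9R$ of them. Moreover, every set $P$ of at most $c_0R$
equations has a distribution $D_P$ over mutually consistent labels, and $D_P$
is the marginal of $D_{P'}$ whenever $P\subseteq P'$ and $|P'|\le c_0R$.
\end{lemma}
\begin{proof}
Take the left-hand sides from (F2). They attain at most $2^{R/2}$ vectors of
values, and a Hamming ball of radius $R/10$ has at most $2^{0.47R}$ points.
Choose right-hand sides outside all of these balls.

A set $S$ of at most $16c_0R$ equations has at least $10|S|-8|S|$ variables
that occur in it exactly once. So its sum involves at least $|S|$ variables.
For a set $U$ of at most $8c_0R$ variables, let $\mathcal S_U$ consist of the
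sets of at most $16c_0R$ equations whose sum involves only $U$. Each member has
size at most $|U|$, so $\mathcal S_U$ is closed under symmetric difference.
Only the empty member has left-hand side zero. The sums therefore have a common
solution in $\F_2^U$. Take a uniform one.

A linear form on $U$ is constant under this distribution if it comes from a
member of $\mathcal S_U$, and is unbiased otherwise. Enlarging $U$ changes
neither this classification nor the constants, so the marginals agree. Define
$D_P$ by taking $U$ to be the variables of $P$.
\end{proof}

\begin{lemma}\label{lem:patterns}
There are constants $q\ge2$ and $\delta>0$ such that, for large $m$, there are
distributions $Z_1,\dots,Z_q$ on $\{0,1\}^m$ with the following properties.
They agree on every set of at most $\delta m$ coordinates, and each coordinate
is $1$ with probability at most $c_0/8$. For every $S\subseteq[m]$ with
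$|S|\ge0.04m$, there is $b$ such that every string in the support of $Z_b$ has
at least $m/(50q)$ ones in $S$.
\end{lemma}
\begin{proof}
Fix a prime $Q\ge8/c_0$, put $q=100Q$, and take $\Code$ from (F1) with
$r=1/q$. Given $e^b\in\F_Q^m$, let $Z_b$ mark the coordinates where a uniform
codeword agrees with $e^b$. The first two properties follow.

Choose $e^1,\dots,e^q$ uniformly. For a fixed choice of one codeword for each
$b$, the coordinates are independently left unmarked by all $q$ strings, each
with probability at most $e^{-100}$. So at least $m/50$ are unmarked with
probability at most $2^me^{-2m}$. There are at most $2^m$ choices of codewords,
and $4<e^2$. Hence we can fix the $e^b$ so that every choice leaves fewer than
$m/50$ coordinates unmarked. If the last property failed for $S$, some choice
would mark fewer than $m/50$ coordinates of $S$ and leave more than $m/50$
unmarked.
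\end{proof}

Tests must be bounded, so we clip linear statistics with
$\psi(t)=\max\{-3,\min\{3,t\}\}$.

\begin{lemma}\label{lem:clip}
Let $X_i\in\{-1,0,1\}$ be independent with means $\theta_i$. If
$\norm{y}_2\le1$ and $y_i\theta_i\ge0$ for all $i$, then
$\frac12\min\{1,\inner y\theta\}\le\E\,\psi(\inner yX)\le\inner y\theta$.
\end{lemma}
\begin{proof}
Scale the means to $t\theta$ while keeping each $\Pr[X_i=0]$ fixed, and let
$H(t)$ be the resulting expectation. By symmetry $H(0)=0$. With
$Y_i=\sum_{j\ne i}y_jX_j$,
\[
H'(t)=\sum_i\frac{\theta_i}{2}\,\E\big[\psi(Y_i+y_i)-\psi(Y_i-y_i)\big].
\]
The $i$th term lies between $y_i\theta_i\Pr[|Y_i|\le2]$ and $y_i\theta_i$.
While $t\inner y\theta\le1$, we have $\E Y_i^2\le2$, so this probability is at
least $1/2$. Integrate over $t\in[0,1]$.
\end{proof}

Let $\mathcal Y_n$ be the set of vectors in the Euclidean unit ball of
$\mathbb R^n$ whose entries are multiples of $1/(2\sqrt n)$. These correspond
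to integer vectors of $\ell_1$ norm at most $2n$, so
$|\mathcal Y_n|\le2^n\binom{3n}{n}\le16^n$. For $\theta\neq0$, rounding
$\theta/\norm\theta_2$ toward zero gives $y\in\mathcal Y_n$ with
\begin{equation}\label{eq:net}
\operatorname{supp}y\subseteq\operatorname{supp}\theta,\qquad
y_i\theta_i\ge0\ \text{for all }i,\qquad
\inner y\theta\ge\norm\theta_2/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:equation}]
\emph{Parameters.} Put $m=\lfloor(\log_2N)/2048\rfloor$, and let
$R\in[\sqrt N,2\sqrt N]$ be a multiple of $2m$. Take the equations of
Lemma~\ref{lem:xor} and split them into $R/m$ groups of size $m$. Take
$q,\delta,Z_b$ from Lemma~\ref{lem:patterns}. With $c_1=c_0/100$, set
\[
\ell=\Big\lceil\frac{m+\log_2(8qNT)}{\delta m}\Big\rceil,\qquad
\alpha=\frac{c_1^2}{\ell^2},\qquad
\rho=\min\Big\{\frac1{\sqrt m},\sqrt{\frac{\ell}{24k}}\Big\},\qquad
\eta=\rho\alpha .
\]
Then $\ell=\Theta(\log(NT)/\log N)$, and $m,\ell\le k$ for large $N$. Also
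\begin{equation}\label{eq:rate}
\eta\sqrt m=\Theta\Big(\frac{\log^2N}{\sqrt k\,\log^{3/2}(NT)}\Big),\qquad
\eta\sqrt m\le1,\qquad R\eta^4=\Omega(N^{1/4}).
\end{equation}
Take $\nu_0,\nu_1$ from Lemma~\ref{lem:moments}. They satisfy
$\nu_0(\{0\})\ge1-c_0/8$, and their second moments are at most $2\ell^{-4}$.

\medskip\noindent
\emph{Coins and tests.} Each equation $j$ has $128$ labels $v$. For each pair
$i=(j,v)$ there are two coins $a_i,a'_i\in\{\pm1\}$. Write $a_g,a'_g$ for the
coins of group $g$, which are vectors of length $n=128m$. Two pairs
\emph{conflict} if they belong to different equations and disagree on a shared
variable. The conflict graph has degree at most a constant $\Delta$. Put
\[
h=\frac{\eta m}{100q\sqrt n},\qquad
\xi=\frac1{25600q},\qquad
\mu=\frac{\xi^2\eta^2R}{100},\qquad
\kappa=\frac{\xi^2c_1^4}{600},
\]
and
\[
Y=\sum_{\{i,i'\}\text{ conflict}}a_ia_{i'}+\kappa\sum_ia_ia'_i .
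\]
For a set $S$ of equations in one group, let $y_S$ equal $n^{-1/2}$ on their
pairs and $0$ elsewhere. The family $\Tests_b$ contains:
\begin{enumerate}
\item[(T1)] $-\psi(\inner y{a_g})/6$, for each group $g$ and nonnegative
$y\in\mathcal Y_n$;
\item[(T2)] $\psi(\inner y{(a_g-a'_g)/2})/6$, for each $g$ and
$y\in\mathcal Y_n$;
\item[(T3)] $(h-\psi(\inner{y_S}{a_g}))/6$, for each $g$ and each
$S\subseteq g$ in which every string in the support of $Z_b$ has at least
$m/(50q)$ ones;
\item[(T4)] $\ind[Y>\mu]-1/4$.
\end{enumerate}
The number of coins and tests is $O(R\,16^n)=O(N^{3/4})$, which is at most $N$.
The statistic $Y$ has $O(R)$ bounded terms, each sharing a coin with $O(1)$
others. So under any product distribution its variance is $O(R)$. By
Chebyshev's inequality and~\eqref{eq:rate},
\begin{equation}\label{eq:conc}
\Pr\big[|Y-\E Y|\ge\mu/2\big]\le1/4 .
\end{equation}

\medskip\noindent
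\emph{The demonstrations.} Independently for each group, draw a string from
$Z_b$, giving one bit $z_j$ to each equation. Draw $x_j\sim\nu_{z_j}$
independently, and let $P=\{j:x_j>0\}$. Call the draw \emph{good} if
$|P|\le c_0R/2$ and $\sum_jx_j^2\le3R\ell^{-4}$. These quantities have means at
most $c_0R/4$ and $2R\ell^{-4}$. By Hoeffding's inequality over the groups, the
probability of a bad draw is at most
\[
e^{-c_0^2R/(8m)}+e^{-2R/(m\ell^8)}\le\omega:=\exp(-N^{1/4}).
\]
To define $\pi_b$, condition on a good draw and take labels
$(v_j)_{j\in P}\sim D_P$. For $j\in P$, give both coins of $(j,v_j)$ mean
$\rho x_j$. Give all other coins mean zero.

Every such distribution passes $\Tests_b$. It passes (T1) by
Lemma~\ref{lem:clip}, and (T2) by symmetry. In (T3), at least $m/(50q)$
equations of $S$ have $x_j\ge\alpha$. So $\inner{y_S}{a_g}$ has mean at least
$2h$, and since $2h\le1$, Lemma~\ref{lem:clip} gives $\E\psi\ge h$. For (T4),
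no two conflicting pairs both have nonzero mean. Hence
$\E Y=\kappa\rho^2\sum_jx_j^2\le\mu/2$, and~\eqref{eq:conc} applies.

\medskip\noindent
\emph{The sessions are indistinguishable.} Drop the conditioning, and output a
failure symbol if $|P|>c_0R$. This moves the law of a session by at most
$\omega$. Now change $Z_b$ to $Z_{b'}$ one group at a time. The bound $\omega$
holds for every intermediate process.

When changing group $g$, condition on the $x_j$ outside $g$, and let $P_0$ be
their support. Except with probability $\omega$, we have $|P_0|\le c_0R/2$, and
so $|P_0\cup g|\le c_0R$. Draw labels from $D_{P_0\cup g}$ \emph{before}
drawing the bits and the $x_j$ of $g$. Since $P\subseteq P_0\cup g$,
Lemma~\ref{lem:xor} shows that this leaves the law unchanged. Condition on
these labels.

The bit $z_j$ of an equation in $g$ now affects only $2k$ signs of mean
$\rho x_j$, independently for different $j$. By Lemma~\ref{lem:moments}(c), the
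two laws of these signs can be written as $(1-2^{-\ell})U+2^{-\ell}V_{z_j}$ for
some distributions $U,V_0,V_1$. Thus we can generate the signs while reading
each bit independently with probability $2^{-\ell}$. If at most $\delta m$ bits
are read, the result has the same law under $Z_b$ and $Z_{b'}$. More are read
with probability at most $2^m2^{-\ell\delta m}\le1/(8qNT)$. In total, the laws
of a session are within
\[
2\omega+\frac Rm\Big(\omega+\frac1{8qNT}\Big)\le\frac1{2qT},
\]
where we used $T\le e^k\le\exp(N^{1/40})$.

\medskip\noindent
\emph{Every product distribution fails a test.} Put
$\varepsilon=c_2\eta\sqrt m$, where the constant $c_2>0$ is small enough that
$\varepsilon\le h/12\le1/12$. Suppose coins with means $\theta,\theta'$ fail no
test by $\varepsilon$. In each group, apply~\eqref{eq:net} to $\theta_g^-$ and
Lemma~\ref{lem:clip} to $-a_g$. Then (T1) gives
$\norm{\theta_g^-}_2\le24\varepsilon$. In the same way, (T2) gives
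$\norm{\theta_g-\theta'_g}_2\le48\varepsilon$. Summing squares over the groups,
\begin{equation}\label{eq:slack}
\norm{\theta^-}_2,\ \norm{\theta-\theta'}_2\le\zeta:=48c_2\eta\sqrt R .
\end{equation}

Call an equation \emph{heavy} if one of its pairs has $\theta_i\ge\xi\eta$. Let
$S$ be the set of equations in a group that are not heavy. If $|S|\ge0.04m$,
then $S$ has a test (T3) in some family, by Lemma~\ref{lem:patterns}. Raising
the means on $S$ to $\xi\eta$ can only increase $\E\psi$, so
Lemma~\ref{lem:clip} gives $\E\psi\le\xi\eta\sqrt n=h/2$. That test would be
failed by $h/12$. Therefore more than $0.96R$ equations are heavy.

For each heavy equation choose one pair with $\theta_i\ge\xi\eta$, and take a
maximal matching of conflicts among the chosen pairs. The unmatched pairs are
mutually consistent, so there are at most $0.9R$ of them. The matching thus has
at least $0.03R$ edges, and the sum of $\theta_i^+\theta_{i'}^+$ over all
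conflicts is at least $3\mu$. The adjacency matrix of the conflict graph has
norm at most $\Delta$. Using~\eqref{eq:slack} and $\kappa\le1$,
\begin{align*}
\E Y&\ge3\mu-\Delta\norm{\theta^+}_2\norm{\theta^-}_2
+\kappa\norm\theta_2^2-\kappa\norm\theta_2\norm{\theta-\theta'}_2\\
&\ge3\mu+\kappa\norm\theta_2^2-(\Delta+1)\zeta\norm\theta_2
\ \ge\ 3\mu-\frac{(\Delta+1)^2\zeta^2}{4\kappa}.
\end{align*}
The ratio $\zeta^2/\mu$ is a constant multiple of $c_2^2$, so $\E Y\ge2\mu$ for
small enough $c_2$. By~\eqref{eq:conc}, (T4) is then failed by $1/2$, a
contradiction. Lemma~\ref{lem:audit}(a) and~\eqref{eq:rate} complete the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Put $m=\lfloor\log_4A\rfloor$, and take $\Code_0$ and $\delta$ from (F1) with
$Q=2$ and $r=1/10$. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$
points, so some coset $\Code_1$ is at distance at least $m/4$ from $\Code_0$.
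Write $s(x)=b$ if $x\in\Code_b$. We prove the theorem for $k\le\delta m$.

\medskip\noindent
\emph{The game.} Player 1 has ordinary actions
$(i,x)\in[m]\times(\Code_0\cup\Code_1)$ and challenges $(b',S)$, with
$b'\in\{0,1\}$ and $S\subseteq[m]$. Player 2 has ordinary actions
$(j,y)\in[m]\times\{0,1\}^m$ and challenges $(b',z)$, with $b'\in\{0,1\}$ and
$z\in\{0,1\}^m$. Each has at most $4^m$ actions.

In payoff table $b\in\{0,1\}$, a challenge with $b'\ne b$ always earns $-2$.
Every other action earns $0$ against a challenge. Against an ordinary action,
the payoffs are
\[
\begin{array}{lll}
\text{player 1:}&(i,x)\mapsto-\ind[x_j\ne y_i],
&(b,S)\mapsto\ind[j\in S]-|S|/m,\\[2pt]
\text{player 2:}&(j,y)\mapsto0,
&(b,z)\mapsto\ind[s(x)=z_i]-1+\dist(z,\Code_b)/m .
\end{array}
\]
The two features are the two tables divided by $3$, and $W$ is the standard
basis of $\mathbb R^2$.

\medskip\noindent
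\emph{The demonstrations.} In instance $b$, draw $u\in\Code_b$ uniformly. Then
draw an $m\times m$ matrix whose rows are independent, with row $i$ uniform in
$\Code_{u_i}$. Player 1 plays a uniform index and that row, and player 2 plays
a uniform index and that column. Both earn zero and no deviation earns more, so
this is a Nash equilibrium of table $b$.

Condition on the indices seen in a session. On the at most $k$ rows seen, $u$
is uniform, so those rows are independent and uniform in $\Code_0\cup\Code_1$.
Given $u$, every other row is independently uniform on the at most $k$ columns
seen. Hence a session has exactly the same law in both instances.

\medskip\noindent
\emph{No common approximate equilibrium.} Suppose a profile has regret at most
$\zeta<1/2$ in both unscaled tables. A challenge of type $b'$ loses at least
$1$ against a best response in table $1-b'$. So each player challenges with
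probability at most $2\zeta$. Condition both on ordinary actions. Payoffs lie
in $[-2,1]$, so the new profile has regret at most $\zeta'=19\zeta$ in both
tables.

The challenges of player 1 show that $\Pr[x_j\ne y_i]\le\zeta'$ and that $j$ is
within distance $\zeta'$ of uniform. Let $X_{ij}$ be a most likely value of
$y_i$ given $j$, chosen arbitrarily if $j$ has probability zero. Because the
players are independent, $\Pr[x_j\ne X_{ij}]\le2\zeta'$. Hence
$\E\dist(x,X_i)\le3\zeta'm$, where $X_i$ is row $i$ of $X$. Let $z_i$ be the
index of a coset nearest to $X_i$. If $s(x)\ne z_i$, then
$\dist(x,X_i)\ge m/8$, so $\Pr[s(x)\ne z_i]\le24\zeta'$.

For some $b$ we have $\dist(z,\Code_b)\ge m/8$. In table $b$, the challenge
$(b,z)$ then gains at least $1/8-24\zeta'$, which forces $\zeta'\ge1/200$.
Thus, after scaling, the two regrets of any profile sum to at least $1/11400$.
The data have the same law in both instances, so $\Pred\ge1/22800$. Every
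demonstrated profile has regret at least $1/11400$ under the wrong utility, so
also $\Rat\ge1/22800$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{am} V. Aguirregabiria and P. Mira. Identification of games of
incomplete information with multiple equilibria and unobserved heterogeneity.
\emph{Quantitative Economics}, 10, 2019.

\bibitem{alt} I. Alth\"ofer. On sparse approximations to randomized strategies
and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.

\bibitem{ak} A. Appel and V. Kosoy. Regret bounds for robust online decision
making. arXiv:2504.06820, 2025.

\bibitem{bbp} Y. Babichenko, S. Barman and R. Peretz. Empirical distribution of
equilibrium play and its testing application. \emph{Mathematics of Operations
Research}, 42, 2017.

\bibitem{bpr} Y. Babichenko, C. Papadimitriou and A. Rubinstein. Can almost
everybody be almost happy? In \emph{ITCS}, 2016.

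\bibitem{bpbc} A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates
for feasible payoff set estimation in games. arXiv:2602.04397, 2026.

\bibitem{bmm} A. Beresteanu, I. Molchanov and F. Molinari. Sharp identification
regions in models with convex moment predictions. \emph{Econometrica}, 79, 2011.

\bibitem{bcm} A. Bergerault, V. Cevher and N. Mehr. Matching multiple experts:
On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.

\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.

\bibitem{fpp} A. Feik, P. Pinson and D. Paccagnan. Suboptimality loss for
inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.

\bibitem{grig} D. Grigoriev. Linear lower bound on degrees of
Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer
Science}, 259, 2001.

\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and
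N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464,
2025.

\bibitem{kls} A. Klivans and R. Servedio. Learning intersections of halfspaces
with a margin. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{ks} V. Kuleshov and O. Schrijvers. Inverse game theory: Learning
utilities in succinct games. In \emph{WINE}, 2015.

\bibitem{ms} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.

\bibitem{opst} T. Otsu, M. Pesendorfer, Y. Sasaki and Y. Takahashi. Estimation
of (static or dynamic) games under equilibrium multiplicity. Working paper,
2021.

\bibitem{ow} L. Ozarow and A. Wyner. Wire-tap channel II. \emph{AT\&T Bell
Laboratories Technical Journal}, 63, 1984.

\bibitem{scho} G. Schoenebeck. Linear level Lasserre lower bounds for certain
$k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{sipser} M. Sipser and D. Spielman. Expander codes. \emph{IEEE
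Transactions on Information Theory}, 42, 1996.

\bibitem{ss} U. Syed and R. Schapire. A game-theoretic approach to
apprenticeship learning. In \emph{NIPS}, 2007.

\bibitem{tang} J. Tang, G. Swamy, F. Fang and Z. S. Wu. Multi-agent imitation
learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.

\bibitem{vkvk} R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum
likelihood estimation for learning populations of parameters. In \emph{ICML},
2019.

\bibitem{wzb} K. Waugh, B. D. Ziebart and J. A. Bagnell. Computational
rationalization: The inverse equilibrium problem. arXiv:1308.3506, 2013.

\bibitem{wy} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and
optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\end{thebibliography}

\end{document}
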